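\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\sco}{\operatorname{sc}}

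\title{\bf Infinitely many phase transitions and the exact regret of trend
estimation in fractional state-space models with Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trend whose fractional difference of order $d>1/2$ is i.i.d.\ is observed in
stationary noise, with a signal-to-noise ratio of order one. We assume that $d$
is known, that the initial values are zero, and that the noise is Gaussian and
short-range dependent with a known positive spectral density $f$. The innovation
law is unknown and may be discrete. It is centered and has all moments. We show
that the known phase transition at $d=1/2$ is the limit of infinitely many
others, located at $d_k=\frac12+\frac1{2(k-2)}$, $k\ge3$. Two innovation laws
that first differ in the $k$th moment are asymptotically indistinguishable from
the data if $d>d_k$ and perfectly distinguishable if $d<d_k$. At $d=d_k$ we find
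the limiting total variation distance. We then construct a data-driven nonlinear
trend estimator whose mean squared error exceeds that of the true posterior mean
by at most $\{f(0)K(K-1)/(4d)+\oo(1)\}/n$, where $K=2+\lfloor1/(2d-1)\rfloor$.
If $d$ is not one of the $d_k$, this constant is locally minimax at every law
with infinite support. At the $d_k$ it is sharp as a supremum over classes of
laws with bounded moments. For the best linear estimator the excess is larger by
a power of $n$ whenever some cumulant of order $k\ge3$ with $d<d_k$ is nonzero,
and we find its exact asymptotics.
\end{abstract}

\section{Introduction}

Stochastic trends are a standard description of slow movements in economic and
environmental time series \cite{DK}. In the fractional state-space model one
observes
\begin{equation}\label{eq_model}
Y_t=\mu_t+\varepsilon_t,\qquad \nabla^d\mu_t=\gamma_t,\qquad 1\le t\le n,
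\end{equation}
where $\{\varepsilon_t\}$ is stationary with spectral density $f$ and the
innovations $\gamma_t$ are i.i.d. The trend is usually estimated by penalized
least squares, that is, by a linear smoother of Kalman type.

Burman, Ding and Shumway \cite{BDS}, extending \cite{BS}, computed the mean
squared error (MSE) of this estimator when the innovations are scaled to keep the
signal-to-noise ratio of order one. They found a phase transition at $d=1/2$.
The MSE has order $n^{-(2d-1)/(2d)}$ above this value and order
$\log\log n/\log n$ at it, and it does not vanish below it.

Their model leaves the innovation law unspecified, and their estimator uses only
its variance. The optimal estimator is the posterior mean, which depends on the
whole law. This raises three questions. What do the data reveal about the law?
How close can a data-driven estimator come to the optimal MSE? How much does a
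linear estimator lose? We answer them for known $d>1/2$, Gaussian errors with
known covariance, and innovations with all moments (Assumption \ref{assum_main}).
The answers change at each of the orders
\begin{equation}\label{eq_dk}
d_k=\frac12+\frac1{2(k-2)},\quad k\ge3,\qquad\text{that is, at }\
1,\ \tfrac34,\ \tfrac23,\ \tfrac58,\ \ldots\ \downarrow\ \tfrac12 .
\end{equation}

First, Theorem \ref{thm_tv} shows that two laws which first differ in the $k$th
moment can be told apart consistently when $d<d_k$, and not at all when $d>d_k$.
Thus the data carry information on the moments of order at most
\begin{equation}\label{eq_K}
K=2+\Big\lfloor\frac1{2d-1}\Big\rfloor
\end{equation}
and on no other feature of the law. Second, define the regret of an estimator as
$n$ times the difference between its MSE and that of the true posterior mean.
Theorem \ref{thm_regret} shows that the minimax regret is bounded, although the
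law ranges over a nonparametric class. If $d$ is not one of the $d_k$, it
converges to
\begin{equation}\label{eq_const}
\mathcal{R}(d)=\frac{f(0)\,K(K-1)}{4d}.
\end{equation}
At the $d_k$ this value is the supremum over the classes that we consider. The
first few cases are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
range of $d$ & $(1,\infty)$ & $(3/4,1]$ & $(2/3,3/4]$ & $(5/8,2/3]$\\
\midrule
$K$ & 2 & 3 & 4 & 5\\
$2d\,\mathcal{R}(d)/f(0)$ & 1 & 3 & 6 & 10\\
\bottomrule
\end{tabular}
\end{center}
Finally, Theorem \ref{thm_linear} gives the exact asymptotic regret of the best
linear estimator. For skewed innovations it has order $n^{1/d-1}$, which diverges
when $d<1$.

Several lines of work are related to ours. For Markov signals with non-Gaussian
innovations, Goggin \cite{Goggin} proved first-order optimality of a Kalman-type
filter, and Banerjee and Gurvich \cite{BG} bounded its relative error under a
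smoothness condition on the innovations. Empirical Bayes improvements of the
Kalman filter were proposed in \cite{GMR}. For correlated Gaussian errors, Han and
Zhang \cite{HZ} compete with a coordinatewise oracle, which is weaker than the
posterior mean. For independent normal means, Polyanskiy and Wu \cite{PW} showed
that the regret is unbounded even for compactly supported priors. In parametric
Gaussian models, the cost of estimated variance components was approximated in
\cite{KH}.

The closest work on learning the law is that of Fan, Shen, Wang and Wu
\cite{FSWW}. They estimate the moments of an i.i.d.\ prior in a high-dimensional
linear model from a triangular system of equations, and they prove a matching
lower bound on the sample size needed to learn the prior. Our estimating
equations are also triangular, and their lower bound anticipates that a prior
cannot be learned from too few effective observations. Our third and fourth order
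statistics are of the type used to test normality of smoothed disturbances
\cite{HK,AAS}. To our knowledge, neither the limiting distance for an arbitrary
pair of laws nor the exact regret against the full posterior mean has been
obtained before.

The main technical step is an expansion of the score and the posterior mean to
any polynomial accuracy. It requires no smoothness of the innovation law, which
may be supported on two points. The proof uses Appell polynomials \cite{GS} and
cumulant expansions in the manner of \cite{Barbour}. The remainders are controlled
by a smoothing estimate that is propagated backward from the end of the sample
(Lemma \ref{lem_smooth}). We do not treat unknown $d$ or $f$, non-Gaussian errors,
or the regret when $d\le1/2$.

Section \ref{sec_setup} contains the assumptions. Section \ref{sec_main} states
the results and reduces them to one proposition. Section \ref{sec_data} constructs
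the data-driven estimator. The technical proofs are in Appendices \ref{app_prop}
and \ref{app_score}.

\medskip
\noindent{\bf Conventions.} We write $\|\cdot\|$ for the Euclidean and operator
norms. For a random vector, $\|X\|_q=(\E\|X\|^q)^{1/q}$, and $X=\OO_*(a_n)$ means
that $\|X\|_q=\OO(a_n)$ for every fixed $q$. Positive constants $c,C$ may depend
on $d$, $f$, the class of laws and fixed integer parameters. They do not depend
on $n$ or on time indices. Throughout, $n$ is sufficiently large.

\section{Background, assumptions and basic setup}\label{sec_setup}

For real $a$, let $\calS_a$ be the $n\times n$ lower triangular Toeplitz matrix
whose first column consists of the Taylor coefficients of its symbol $(1-z)^{-a}$.
Lower triangular Toeplitz matrices multiply as their symbols do, so
$\calS_a\calS_b=\calS_{a+b}$. Put $S=\calS_{-d}$. As in \cite{BDS}, let
$b_n=(n^{2d-1}-1)/(2d-1)$, with $b_n=\log n$ when $d=1/2$.

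\begin{assumption}\label{assum_main}
The model \eqref{eq_model} satisfies the following conditions.
\begin{enumerate}
\item The errors form a centered stationary Gaussian process. Its autocovariances
satisfy $\sum_h|h\rho(h)|<\infty$, and
$f(\omega)=\sum_h\rho(h)e^{\mathrm{i}h\omega}>0$ for all $\omega$.
\item The trend is $\mu=\calS_d\gamma$ with $\gamma_t=\xi_t/\sqrt{b_n}$. The
$\xi_t$ are i.i.d.\ and independent of the errors. Their law $F$ has mean zero,
positive variance and finite moments of all orders.
\item The order $d$ and the function $f$ are known. The law $F$, including its
variance, is unknown.
\end{enumerate}
\end{assumption}

Let $\kappa=(\kappa_2,\kappa_3,\ldots)$ be the cumulants of $F$. Thus $\kappa_2$
is the parameter $\tau^2$ of \cite{BDS}. We call a class of such laws
\emph{regular} if, on this class, $\kappa_2$ is bounded away from zero and each
absolute moment is bounded. An example is the neighborhood
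\[
\mathcal{U}(F_0,\delta)=\Big\{F:\ \int x\,\dd F=0,\ \
|\dd F/\dd F_0-1|\le\delta\Big\},\qquad 0<\delta<1 .
\]
Let $\PP_F$ be the law of $Y=(Y_1,\ldots,Y_n)^\top$ and let
$\mu_F^*=\E_F(\mu\mid Y)$. The regret of an estimator $\widehat\mu$ is
\[
\Reg_n(\widehat\mu,F)=\E_F\|\widehat\mu-\mu\|^2-\E_F\|\mu^*_F-\mu\|^2
=\E_F\|\widehat\mu-\mu_F^*\|^2 .
\]

We work with the differenced data. Let $R_\varepsilon$ be the covariance matrix
of the errors and put $A=b_n^{-1/2}\calS_d$. Then $\mu=A\xi$ and
\[
W:=A^{-1}Y=\xi+\eta,\qquad \eta\sim N(0,\Omega),\qquad
\Omega=b_nSR_\varepsilon S^\top .
\]
We denote the density of $W$ by $p$. The $h$th coefficient of $(1-z)^{-d}$ is
$\OO((1+h)^{d-1})$, so the rows and columns of $A$ have bounded norms. Since
$\Omega^{-1}=A^\top R_\varepsilon^{-1}A$, it follows that
\begin{equation}\label{eq_omegainv}
\max_s(\Omega^{-1})_{ss}\le C .
\end{equation}
For a working variance $v>0$, define
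\[
Q=(vI+\Omega)^{-1},\qquad V=QW,\qquad M=A\Omega Q .
\]
The vector $vAV$ minimizes
$(Y-\mu)^\top R_\varepsilon^{-1}(Y-\mu)+(b_n/v)\|S\mu\|^2$. When $v=\kappa_2$, it
is the best affine estimator of $\mu$.

For $d>1/2$ we use the following scales:
\[
\ell=b_n^{1/(2d)}\asymp n^{1-1/(2d)},\qquad N=n/\ell,\qquad
r=n^{-\min(2d-1,1)/(40d)} .
\]
Here $\ell$ is the bandwidth of the linear smoother and $N$ is the effective
sample size. The auxiliary scale $r$ satisfies $\ell^{-1/2}\le r$ and
$N^{-1/2}\le r^2$. Finally, for $k\ge2$ let
\begin{equation}\label{eq_ck}
\sfc_k(v)=\frac1{(2\pi)^{k-1}}\int_{\R^{k-1}}
q(\omega_1+\cdots+\omega_{k-1})\prod_{i=1}^{k-1}q(\omega_i)\,\dd\omega,
\qquad q(\omega)=\frac1{v+f(0)|\omega|^{2d}} .
\end{equation}
This is finite, positive and continuous in $v$.

\section{Phase transitions of the optimal mean squared error}\label{sec_main}

\subsection{Main results}

All the transitions are governed by the quantities $n\ell^{1-k}$. For $k\ge3$,
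\[
n\ell^{1-k}\asymp n^{(k-2)(d_k-d)/d},
\]
and at $d=d_k$ the left side converges to $(k-2)^{-(k-2)}$. The integer $K$ in
\eqref{eq_K} is the largest $k$ for which $n\ell^{1-k}$ does not tend to zero. Let
$\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm_tv}
Let $d>1/2$ and suppose Assumption \ref{assum_main} holds for two fixed laws $F$
and $G$. Suppose that their cumulants first differ at order $k\ge3$, and put
\[
\mathcal{I}_n=\frac{\{\kappa_k(G)-\kappa_k(F)\}^2}{k!}\,
\sfc_k(\kappa_2)\,n\ell^{1-k}.
\]
Then
\[
\sup_{\mathcal{E}}|\PP_F(\mathcal{E})-\PP_G(\mathcal{E})|
=2\Phi\big(\sqrt{\mathcal{I}_n}/2\big)-1+\oo(1).
\]
In particular, the distance tends to $0$ if $d>d_k$, to $1$ if $d<d_k$, and to a
number in $(0,1)$ if $d=d_k$.
\end{theorem}

The next theorem is the main result. The infima are over all estimators.

\begin{theorem}\label{thm_regret}
Suppose Assumption \ref{assum_main} holds with $d>1/2$, and recall
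$\mathcal{R}(d)$ from \eqref{eq_const}.
\begin{enumerate}
\item[(1).] The estimator $\widehat\mu_{\rm ad}$ of Section \ref{sec_data}, which
uses only $Y$, $d$ and $f$, satisfies for every regular class $\mathcal{F}$
\[
\limsup_{n\to\infty}\ \sup_{F\in\mathcal{F}}\Reg_n(\widehat\mu_{\rm ad},F)
\le\mathcal{R}(d).
\]
\item[(2).] If $d\notin\{d_3,d_4,\ldots\}$, then for every regular class
$\mathcal{F}$ that contains a neighborhood $\mathcal{U}(F_0,\delta)$ of a law
$F_0$ with infinite support,
\[
\lim_{n\to\infty}\ \inf_{\widehat\mu}\sup_{F\in\mathcal{F}}\Reg_n(\widehat\mu,F)
=\mathcal{R}(d).
\]
\item[(3).] If $d\in\{d_3,d_4,\ldots\}$, then
\[
\sup_{\mathcal{F}\ {\rm regular}}\ \liminf_{n\to\infty}\
\inf_{\widehat\mu}\sup_{F\in\mathcal{F}}\Reg_n(\widehat\mu,F)=\mathcal{R}(d).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_linear}
Suppose Assumption \ref{assum_main} holds with $d>1/2$ and a fixed non-Gaussian
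$F$. Let $k\ge3$ be the smallest such order with $\kappa_k\ne0$. Then, even if the
coefficients of the estimator may depend on $F$,
\[
\min_{\widehat\mu\ {\rm affine}}\Reg_n(\widehat\mu,F)
=\frac{f(0)(k-1)}{2d}\,\frac{\kappa_k^2\,\sfc_k(\kappa_2)}{k!}\,
n\ell^{1-k}\,(1+\oo(1)).
\]
\end{theorem}

The three theorems have a common interpretation. Put
\[
g_k=\frac{f(0)(k-1)}{2d},\qquad\text{so that}\qquad
\mathcal{R}(d)=\sum_{k=2}^Kg_k .
\]
Estimating the $k$th cumulant costs $g_k$, while ignoring it costs a multiple of
$n\ell^{1-k}$. The second cost vanishes exactly when the cumulant cannot be
detected. The total risk found in \cite{BDS} has order $n^{1/(2d)}$, so these
regrets are lower order terms of the risk. The transitions in Theorem \ref{thm_tv}
are first-order effects.

\begin{remark}
When $d>1$, which includes the Hodrick--Prescott case $d=2$, the data are
asymptotically indistinguishable from Gaussian data. Hence every statistic,
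including the parameter selector of \cite{BDS}, has the same limiting law as under
Gaussian innovations, whenever that limit exists. The local level model $d=1$ is
critical for skewness, with
$\mathcal{I}_n\to\{\kappa_3(G)-\kappa_3(F)\}^2/\{72\kappa_2^2f(0)\}$.
\end{remark}

\begin{remark}
For every $d>1/2$ the law $F$ cannot be estimated consistently, because distinct
finitely supported laws can share their first $K$ moments. For $0<d\le1/2$, every
moment can be estimated consistently. Indeed, let $\mathrm{He}_k(\cdot\,;a)$ be
the monic Hermite polynomial for variance $a$. Then
\[
\mathrm{He}_k(W_s;\Omega_{ss})=\xi_s^k+\sum_{j=1}^k\binom kj\xi_s^{k-j}\,
\mathrm{He}_j(\eta_s;\Omega_{ss}).
\]
The covariance matrix $(j!\,\Omega_{st}^j)_{s,t}$ of the last factors has norm at
most $j!\|\Omega\|^j\le C(\log n)^j$. So the average of the left side over $s$
estimates $\E\xi_1^k$ with MSE $\OO((\log n)^k/n)$.
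\end{remark}

\subsection{Score expansion argument: proofs of the main results}

From now on $d>1/2$. Let $u=(u_1,\ldots,u_n)$ be formal variables. For a sequence
$\theta=(\theta_2,\theta_3,\ldots)$ of candidate cumulants, put
$\tilde\theta_2=\theta_2-v$, $\tilde\theta_j=\theta_j$ for $j\ge3$, and
$\Lambda_\theta(x)=\sum_{j\ge2}\tilde\theta_jx^j/j!$. We define two linear maps on
polynomials in $u$ by comparing coefficients of $y$ in
\begin{align}
\sA_\theta e^{y^\top u}&=\exp\Big\{y^\top V-\tfrac12y^\top Qy
-\sum_s\Lambda_\theta((Qy)_s)\Big\},\label{eq_A}\\
(1+\sL_\theta)e^{y^\top u}&=\exp\Big\{y^\top u+\sum_s\big[
\Lambda_\theta(u_s+(Qy)_s)-\Lambda_\theta(u_s)-\Lambda_\theta((Qy)_s)\big]\Big\}.
\label{eq_L}
\end{align}
All exponential generating functions in this paper are formal power series, so no
exponential moments are needed. For a polynomial $P$, the statistic $\sA_\theta P$
is a polynomial in $V$, and $\sL_\theta P$ is a formal series in $u$. When
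$\theta=\kappa$, the right side of \eqref{eq_A} is $e^{y^\top V}/\E e^{y^\top V}$,
so $\sA_\kappa$ produces the Appell polynomials of $V$.

Let $\pi_m$ delete the terms of degree greater than $m$. Our approximation to the
posterior mean is
\begin{equation}\label{eq_Psi}
\Psi(\theta)=vAV+M\big(\sA_\theta\sR_\theta\pi_m\Lambda_\theta'(u_s)\big)_{s=1}^n,
\qquad \sR_\theta=\sum_{i=0}^{m-1}(-\pi_m\sL_\theta)^i .
\end{equation}
The choice $m_0=\lceil160d/\min(2d-1,1)\rceil$ satisfies $m_0\ge K$ and
$r^{m_0/4}\le1/n$. For $k\ge2$ put
\[
P_k=\sum_su_s^k,\qquad \Sigma_k=\sum_{s,t}Q_{st}^k,\qquad
\sigma_k=(k!/\Sigma_k)^{1/2}.
\]
Here $Q_{st}^k$ is the $k$th power of an entry, and $\Sigma_k>0$ by the Schur
product theorem. Define
\[
Z_k(\theta)=\frac{\sigma_k}{k!}\sA_\theta P_k,\qquad
U_k(\theta)=\frac{\sigma_k}{(k-1)!}M\big(\sA_\theta u_s^{k-1}\big)_{s=1}^n .
\]
We omit $\theta$ from $\sA,\sL,\sR,Z_k,U_k$ when $\theta=\kappa$. By \eqref{eq_A},
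$Z_k(\theta)$ depends only on $\theta_2,\ldots,\theta_k$, and it is affine in
$\theta_k$ with slope $-1/\sigma_k$. Hence the equations
\begin{equation}\label{eq_kappahat}
Z_k(\widehat\kappa)=0,\qquad k=2,3,\ldots,
\end{equation}
define estimators $\widehat\kappa_2,\widehat\kappa_3,\ldots$ recursively. The
following proposition is proved in Appendix \ref{app_prop}.

\begin{proposition}\label{prop_main}
Suppose Assumption \ref{assum_main} holds with $d>1/2$. Fix $m\ge K$ and
$j,k\ge2$. The following statements hold uniformly for $F$ in a regular class and
$v$ in a compact subset of $(0,\infty)$. In (2)--(5) we also assume that
$|v-\kappa_2|\le2r$.
\begin{enumerate}
\item[(1).] We have $\sigma_k^{-2}=(1+\oo(1))\,\sfc_k(v)n\ell^{1-k}/k!$,
$Z_k=\OO_*(1)$, and
\[
(\widehat\kappa_k-\kappa_k)/\sigma_k=Z_k+\OO_*(N^{-1/2}).
\]
\item[(2).] We have $\E Z_k^2\to1$, and replacing $v$ by $\kappa_2$ changes $Z_k$
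by $\oo(1)$ in $L^2$. Moreover, $U_k=\OO_*(1)$ and
$U_j^\top U_k\to g_k\mathbf{1}(j=k)$ in $L^2$.
\item[(3).] Let $H$ be a signed measure with bounded absolute moments of each
order, such that $\int x^i\dd H=\mathbf{1}(i=k)$ for $0\le i\le k$. Let $\dot p$ be
the derivative of $p$ with respect to $F$ in the direction $H$. Then
$\sigma_k\dot p(W)/p(W)-Z_k\to0$ in $L^1$. If $\dd H/\dd F$ is bounded, the
convergence also holds in $L^2$.
\item[(4).] We have $\|\mu^*_F-\Psi(\kappa)\|_2\le C\sqrt n\,r^{m/4}$. If
$v=\kappa_2$, $3\le k\le m$, and $\kappa_i=0$ for $3\le i<k$, then
$\Psi(\kappa)=vAV+\sigma_k^{-1}\{\kappa_kU_k+\OO_*(r)\}$.
\item[(5).] Let $\theta$ be a possibly random sequence with
$\theta_i-\kappa_i=\OO_*(\sigma_i)$ for $i\le K$ and $\theta_i=\OO_*(1)$ for
$K<i\le2m$. Then, in $L^2$,
\[
\Psi(\theta)-\Psi(\kappa)-\sum_{i=2}^K\frac{\theta_i-\kappa_i}{\sigma_i}U_i\to0,
\qquad U_i(\theta)-U_i\to0\quad(i\le K).
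\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_tv}]
Take $v=\kappa_2$, and put $\Delta=\kappa_k(G)-\kappa_k(F)$ and
$h=\Delta/\sigma_k$. By Proposition \ref{prop_main}(1),
$h^2=(1+\oo(1))\mathcal{I}_n$. If $d<d_k$, then $\sigma_k\to0$. So
$\widehat\kappa_k$ is consistent under both laws, and the distance tends to one.

Let $d\ge d_k$, so that $h$ has a finite limit $h_\infty$. The laws
$F_t=(1-t)F+tG$, $0\le t\le1$, form a regular class. They share their cumulants of
order less than $k$, and $\kappa_k(F_t)=\kappa_k(F)+t\Delta$. With
$Z=Z_k(\kappa(F))$ we therefore have $Z_k(\kappa(F_t))=Z-th$. Let $p_t$ be the
density of $W$ under $F_t$. Proposition \ref{prop_main}(3), with $H=(G-F)/\Delta$,
gives
\[
\sup_t\int|\partial_tp_t-h(Z-th)p_t|\to0 .
\]
Multiply the integrand by $e^{-thZ+t^2h^2/2}$ and integrate in $t$. For each fixed
$L$ and $t$ this yields
\begin{equation}\label{eq_lan}
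\int_{|Z|\le L}\big|p_t-p_0e^{thZ-t^2h^2/2}\big|\to0 .
\end{equation}
Also $\PP_{F_t}(|Z|>L)\le C/L^2$. Hence $p_1/p_0-e^{hZ-h^2/2}\to0$ in
$\PP_F$-probability. The distance equals $\E_F(1-p_1/p_0)_+$, so it tends to zero
if $h_\infty=0$.

If $h_\infty\neq0$, let $Z_\infty$ be a subsequential weak limit of $Z$ under $F$.
Letting $L\to\infty$ after $n\to\infty$ in \eqref{eq_lan} shows that
$\E e^{th_\infty Z_\infty}=e^{t^2h_\infty^2/2}$ for $0\le t\le1$. So $Z_\infty$ is
standard normal, and the distance tends to
$\E(1-e^{h_\infty Z_\infty-h_\infty^2/2})_+=2\Phi(|h_\infty|/2)-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_linear}]
Take $v=\kappa_2$. The minimum equals $\E\|\mu_F^*-vAV\|^2$. Choose $m$ so large
that $m\ge k$ and $\sigma_k\sqrt n\,r^{m/4}\to0$. By parts (4) and (2) of
Proposition \ref{prop_main}, the minimum is
$\sigma_k^{-2}\{\kappa_k^2g_k+\oo(1)\}$. Part (1) completes the proof.
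\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_regret}, lower bounds]
The upper bounds in (2) and (3) follow from part (1), which is proved in Section
\ref{sec_data}. Fix $L>0$ and take $m=m_0$.

\emph{Step 1: a submodel.} Let $F_0$ have infinite support. The functions
$1,x,\ldots,x^K$ are linearly independent in $L^2$ of the restriction of $F_0$ to a
large interval. So there are signed measures $H_0,\ldots,H_K$, with bounded
densities relative to $F_0$, such that $\int x^j\dd H_i=\mathbf{1}(i=j)$ for
$0\le i,j\le K$. Take $v=\kappa_2(F_0)$. For $h=(h_2,\ldots,h_K)\in[-L,L]^{K-1}$,
let $\mathsf{m}_i(h)$ be the moments that correspond to mean zero and cumulants
$\kappa_j(F_0)+\sigma_jh_j$, $2\le j\le K$. Put
\[
F_h=F_0+\sum_{i=2}^K\{\mathsf{m}_i(h)-\mathsf{m}_i(0)\}H_i .
\]
In case (2) we have $\sigma_j\to0$ for all $j\le K$. Hence
$F_h\in\mathcal{U}(F_0,\delta)$ for large $n$.

In case (3), $\sigma_j\to0$ for $j<K$ but $\sigma_K\asymp1$, and we choose $F_0$
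depending on $L$. Let $G_-=N(0,1)$, with measures $H_i^-$ as above. For $L'>0$ and
sufficiently large $x_0$,
\[
G_+=G_-+L'x_0^{-K}\delta_{x_0}-L'\sum_{i=0}^{K-1}x_0^{i-K}H_i^-
\]
is a probability law, where $\delta_{x_0}$ is a point mass. Its moments of order
less than $K$ are those of $G_-$, and its $K$th moment is larger by $L'$. Take
$F_0=(G_++G_-)/2$ and $H_K=(G_+-G_-)/L'$. Then $|\dd H_K/\dd F_0|\le2/L'$, while
$v=1$ and so $\sigma_K$ does not depend on $L'$. For a large fixed $L'$ we get
$F_h\in\mathcal{U}(F_0,1/2)$ for large $n$.

\emph{Step 2: Fisher information.} The $i$th moment equals the $i$th cumulant plus
a polynomial in the lower cumulants. Thus $\sigma_j^{-1}\partial F_h/\partial h_j$
satisfies the conditions of Proposition \ref{prop_main}(3) with $k=j$, and it has
a bounded density relative to $F_h$. By parts (3) and (2), the Fisher information
for $h_j$ tends to one, uniformly in $h$.

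\emph{Step 3: reduction to estimating $h$.} Let $\theta=\kappa(F_0)$, and let $U$
be the matrix with columns $U_2(\theta),\ldots,U_K(\theta)$. The statistics $U$
and $\Psi(\theta)$ do not depend on $h$. Apply parts (2), (4) and (5) of
Proposition \ref{prop_main} under $F_h$. Uniformly in $h$,
\begin{equation}\label{eq_reduce}
\|\mu^*_{F_h}-\Psi(\theta)-Uh\|_2\to0,\qquad
\E_{F_h}\|U^\top U-\operatorname{diag}(g_2,\ldots,g_K)\|\to0 .
\end{equation}
Given $\widehat\mu$, let $\widehat h$ be a measurable minimizer of
$\|\widehat\mu-\Psi(\theta)-Uh\|$ over the cube. Projection onto a convex set is a
contraction, so $\|\widehat\mu-\Psi(\theta)-Uh\|\ge\|U(\widehat h-h)\|$ for all $h$
in the cube. Since $\widehat h-h$ is bounded, \eqref{eq_reduce} gives
\[
\Reg_n(\widehat\mu,F_h)^{1/2}\ge
\Big\{\sum_{j=2}^Kg_j\E_{F_h}(\widehat h_j-h_j)^2\Big\}^{1/2}-\oo(1),
\]
uniformly in $h$ and $\widehat\mu$.

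The van Trees inequality \cite{GL} states that, for a scalar parameter with a
smooth prior density vanishing at the endpoints, the Bayes MSE is at least the
reciprocal of the sum of the average Fisher information and the information of
the prior. It applies here because the likelihood is a positive polynomial in $h$.
Give the $h_j$ independent priors with density $L^{-1}\cos^2(\pi x/(2L))$, whose
information is $\pi^2/L^2$, and apply the inequality to each coordinate with the
others fixed. The prior average of $\E_{F_h}(\widehat h_j-h_j)^2$ is then at least
$\{1+\pi^2/L^2+\oo(1)\}^{-1}$. So the lower limit of the minimax regret is at least
$\mathcal{R}(d)/(1+\pi^2/L^2)$. Let $L\to\infty$.
\end{proof}

\section{Data-driven choice of the parameters}\label{sec_data}

We now construct the estimator in Theorem \ref{thm_regret}(1). It adds to the
linear smoother a polynomial correction with estimated cumulants. The rounding in
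the first step is Le Cam's discretization device; see \cite[Section 5.7]{vdV}.
\begin{enumerate}
\item Compute $\widehat\kappa_2$ from \eqref{eq_kappahat} with $v=1$, and call it
$\bar\kappa_2$. Let $\widehat v$ be a point of $\{r,2r,3r,\ldots\}$ nearest to
$\bar\kappa_2$.
\item With $v=\widehat v$, solve \eqref{eq_kappahat} for $k=2,\ldots,K$. Put
$\widehat\theta=(\widehat\kappa_2,\ldots,\widehat\kappa_K,0,0,\ldots)$.
\item Compute $\Psi(\widehat\theta)$ from \eqref{eq_Psi} with $v=\widehat v$ and
$m=m_0$. Let $\widehat\mu_{\rm ad}$ be its projection onto the ball
$\{x:\|x\|\le n\}$.
\end{enumerate}
The leading nonlinear term of $\Psi(\widehat\theta)$ is
$\frac12\widehat\theta_3M(V_s^2-Q_{ss})_{s=1}^n$. The degree $m_0$ is chosen for
ease of proof, and we make no claim about finite-sample performance.

\begin{proof}[Proof of Theorem \ref{thm_regret}(1)]
By Proposition \ref{prop_main}(1),
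$\bar\kappa_2-\kappa_2=\OO_*(N^{-1/2})=\OO_*(r^2)$. Since the rows of $A$ have
bounded norms, $\mu_F^*=\OO_*(\sqrt n)$. So the event
\[
\{|\bar\kappa_2-\kappa_2|>r\}\cup\{\|\mu_F^*\|>n\}
\]
has probability smaller than any power of $1/n$. As
$\|\widehat\mu_{\rm ad}\|\le n$, it contributes $\oo(1)$ to the regret. Outside this
event the projection does not increase the distance to $\mu_F^*$, and $\widehat v$
is one of the at most five grid points within $2r$ of $\kappa_2$.

Fix one of these points $v$, and compute $\widehat\theta$ and $\Psi$ with it. Parts
(1), (4) and (5) of Proposition \ref{prop_main} give
$\Psi(\widehat\theta)-\mu_F^*-\sum_{j=2}^KZ_jU_j\to0$ in $L^2$. By part (2),
\[
\E\,\Big|\,\|\Psi(\widehat\theta)-\mu^*_F\|^2-\sum_{j=2}^Kg_jZ_j^2\,\Big|\to0,
\]
and here the $Z_j$ may be computed with $\kappa_2$ in place of $v$. The
approximating variable is then the same at every grid point. Adding the at most
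five errors, we find that the regret is at most
$\sum_jg_j\E Z_j^2+\oo(1)=\mathcal{R}(d)+\oo(1)$, uniformly in $F$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop_main}}\label{app_prop}

In both appendices Assumption \ref{assum_main} holds with $d>1/2$. All bounds are
uniform for $F$ in a regular class and $v$ in a compact subset of $(0,\infty)$.

\subsection{Preliminary results}

The first lemma shows that $Q$ and $\Gamma:=M^\top M$ act as kernels of bandwidth
$\ell$.

\begin{lemma}\label{lem_matrix}
(1). We have $\|M\|\le C$, $|Q_{st}|+|\Gamma_{st}|\le C/\ell$ and
$\sum_t(|Q_{st}|+|\Gamma_{st}|)\le C$.

\noindent(2). For $k\ge2$, we have $\Sigma_k=\{\sfc_k(v)+\oo(1)\}n\ell^{1-k}$ and
$k\sum_{s,t}\Gamma_{st}Q_{st}^{k-1}=\{g_k+\oo(1)\}\Sigma_k$.
\end{lemma}

\begin{proof}
(1). Let $a(z)=(1+\ell-\ell z)^{-1}$. For $x>0$, $a^x$ is the generating function
of a negative binomial law with mean $x\ell$. Let $B$ and $E$ be the lower
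triangular Toeplitz matrices with symbols $a^d$ and $(1-a)^d=\ell^d(1-z)^da^d$.
With $\Theta=vBB^\top+ER_\varepsilon E^\top$, we have
\[
Q=B^\top\Theta^{-1}B,\qquad M=R_\varepsilon E^\top\Theta^{-1}B .
\]
Expanding $1=\{a+(1-a)\}^{2\lceil d\rceil}$ gives $1=a^d\phi_1+(1-a)^d\phi_2$, where
$\phi_1,\phi_2$ are analytic and bounded by $C$ in the unit disc. The norm of a
Toeplitz matrix is at most the supremum of its symbol. Hence
$\|y\|\le C(\|B^\top y\|+\|E^\top y\|)$ for all $y$, and so $\|\Theta^{-1}\|\le C$
and $\|M\|\le C$.

We next conjugate by a weight, following Combes and Thomas \cite{CT}. Fix
$\frac12<\beta<\min(d,1)$. The kernels $(x_h)$ of $B$, $E$ and $R_\varepsilon$
satisfy
\[
\sum_h|x_h|(1+|h|/\ell)^\beta\le C .
\]
For $R_\varepsilon$ this follows from Assumption \ref{assum_main}. For the symbol
$a^x$ the sum is at most $(1+x)^\beta$ by Jensen's inequality, which covers $B$. For
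$E$, use $(1-a)^d=\sum_j\binom dj(-a)^j$ and $|\binom dj|\le C(1+j)^{-1-d}$.

Fix $s$, and let $w$ be the diagonal matrix with $w_t=(L+|t-s|/\ell)^\beta$,
$L\ge1$. Then $|w_t/w_{t'}-1|\le\{|t-t'|/(L\ell)\}^\beta$. Thus
$\|wXw^{-1}-X\|\le CL^{-\beta}$ for
$X\in\{B,B^\top,E,E^\top,R_\varepsilon\}$, and hence also for $X=\Theta$. For a large
fixed $L$ it follows that $\|w\Theta^{-1}w^{-1}\|\le C$.

The $h$th coefficient of $a^d$ is at most $C\ell^{-d}(1+h)^{d-1}e^{-h/(1+\ell)}$.
Since $d>1/2$, this gives $\|wB\mathbf{e}_s\|^2\le C/\ell$, where $\mathbf{e}_s$ is
the $s$th unit vector. Both $Q$ and $\Gamma$ have the form $B^\top XB$ with $X$ and
$wXw^{-1}$ bounded. This proves the entrywise bounds, and it shows that
$\|wQ\mathbf{e}_s\|+\|w\Gamma\mathbf{e}_s\|\le C\ell^{-1/2}$. The row sums are
bounded by the Cauchy--Schwarz inequality, because $\sum_tw_t^{-2}\le C\ell$.

(2). Let $X_\infty$ denote the convolution operator on $\mathbb{Z}$ with the same
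kernel as one of the five matrices $X$ above. Define $\Theta_\infty$, $Q_\infty$ and
$\Gamma_\infty$ from these by the same formulas. The preceding estimates hold for
them as well. Let $\Pi$ be restriction to $\{1,\ldots,n\}$, and suppose that
$\min(s,n-s)\ge\sqrt{n\ell}$. If $\|wy\|\le C\ell^{-1/2}$, then the part of $y$
outside $\{1,\ldots,n\}$ has norm $\oo(\ell^{-1/2})$. Hence
\[
\|X\Pi y-\Pi X_\infty y\|=\oo(\ell^{-1/2}).
\]
This property passes to sums and products, hence to $\Theta$. It then passes to
$\Theta^{-1}$, on replacing $y$ by $\Theta_\infty^{-1}y$. Since
$B\mathbf{e}_s=\Pi B_\infty\mathbf{e}_s$, the $s$th columns of $Q$ and $\Gamma$ are
within $\oo(\ell^{-1/2})$ of those of $Q_\infty$ and $\Gamma_\infty$. Therefore
$\sum_tQ_{st}^k$ and $\sum_t\Gamma_{st}Q_{st}^{k-1}$ differ from their infinite
versions by $\oo(\ell^{1-k})$. The remaining $\oo(n)$ values of $s$ contribute
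$\oo(n\ell^{1-k})$ by (1).

At frequency $\omega/\ell$, the symbols of $Q_\infty$ and $\Gamma_\infty$ converge to
$q(\omega)$ and $f_0^2|\omega|^{2d}q(\omega)^2=-f_0^2\,\partial q/\partial f_0$, where
$f_0=f(0)$. For $|\omega|\le\pi\ell$ they are bounded by $C/(1+|\omega|^{2d})$. Write
the sums over $t$ as convolutions of symbols. Dominated convergence gives
\[
\ell^{k-1}\sum_t(Q_\infty)_{st}^k\to\sfc_k,\qquad
k\ell^{k-1}\sum_t(\Gamma_\infty)_{st}(Q_\infty)_{st}^{k-1}\to
-f_0^2\frac{\partial\sfc_k}{\partial f_0}.
\]
Rescaling $\omega$ in \eqref{eq_ck} shows that $\sfc_k$ is proportional to
$f_0^{-(k-1)/(2d)}$. So the second limit equals $g_k\sfc_k$.
\end{proof}

We use two kinds of norm on polynomials $P=\sum_\alpha P_\alpha u^\alpha$. The first
is
\[
|P|_x=\sum_\alpha|P_\alpha|x^{|\alpha|},\qquad |P|_*=|P|_{\ell^{-1/2}} .
\]
The second, $\|P\|_Q$, comes from the inner product defined by
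$\langle e^{x^\top u},e^{y^\top u}\rangle_Q=e^{x^\top Qy}$. Homogeneous polynomials
of different degrees are orthogonal, and
$\langle u_{s_1}\cdots u_{s_k},u_{t_1}\cdots u_{t_k}\rangle_Q$ is the permanent of
$(Q_{s_it_j})$. In particular $\|P_k\|_Q^2=k!\Sigma_k$, and $\|P\|_Q\le C|P|_*$ for
bounded degree.

Put $D_s=\sum_tQ_{st}\,\partial/\partial u_t$ and $\sD_j=\sum_sD_s^j$. Since
$D_se^{y^\top u}=(Qy)_se^{y^\top u}$, \eqref{eq_A} gives
\begin{equation}\label{eq_shift}
\sA_\theta=\sA\exp\Big\{-\sum_{j\ge2}(\theta_j-\kappa_j)\sD_j/j!\Big\}.
\end{equation}
For a polynomial $X$ in $W$, define the formal series
$(\sM X)(u)=\E(Xe^{u^\top W})/\E e^{u^\top W}$. We have
$\log\E e^{u^\top W}=\frac12u^\top Q^{-1}u+\sum_s\Lambda_\kappa(u_s)$. Applying $\sM$
to \eqref{eq_A} and comparing with \eqref{eq_L}, we obtain
\begin{equation}\label{eq_MA}
\sM\sA=1+\sL .
\end{equation}

\begin{lemma}\label{lem_poly}
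Fix $m$, and consider polynomials $P,P'$ of degree at most $m$.
\begin{enumerate}
\item[(1).] Let $\ell^{-1/2}\le x\le1$. Then $\pi_m\sL_\theta$ is a polynomial of
bounded degree, without constant term, in the variables $\tilde\theta_jx^{j-2}$,
$2\le j\le2m$. Its coefficients are operators of $|\cdot|_x$-norm at most $C$.
Also $|\sD_jP|_*\le C\ell^{1-j/2}|P|_*$.
\item[(2).] We have $\sA P=\OO_*(\|P\|_Q)$.
\item[(3).] If $|v-\kappa_2|\le2r$, then
$|\E(\sA P\,\sA P')-\langle P,P'\rangle_Q|\le Cr\|P\|_Q\|P'\|_Q$ and
$\|\pi_m\sL P\|_Q\le Cr\|P\|_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1). Expanding \eqref{eq_L} gives
\[
\sL_\theta=\sum_{i\ge1}\frac1{i!}\sum_{a_h,b_h\ge1}\
\prod_{h=1}^i\frac{\tilde\theta_{a_h+b_h}}{a_h!\,b_h!}
\sum_{s_1,\ldots,s_i}u_{s_1}^{a_1}\cdots u_{s_i}^{a_i}
D_{s_1}^{b_1}\cdots D_{s_i}^{b_i}.
\]
Only terms with $i,a_h,b_h\le m$ contribute to $\pi_m\sL_\theta P$. On a monomial,
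$D_s^b$ replaces $b$ factors $u_{t_1},\ldots,u_{t_b}$ by $Q_{st_1}\cdots Q_{st_b}$,
in a bounded number of ways. By Lemma \ref{lem_matrix},
$\sum_s|Q_{st_1}\cdots Q_{st_b}|\le C\ell^{1-b}$. So each pair $(a,b)$ multiplies the
norm by at most $Cx^{a-b}\ell^{1-b}\le Cx^{a+b-2}$. The bound for $\sD_j$ is the case
$a=0$, $b=j$, $x=\ell^{-1/2}$.

(2). The vector $\zeta=(\xi/\sqrt v,\Omega^{-1/2}\eta)\in\R^{2n}$ has independent
coordinates. We have $V=T\zeta$ with $T=Q(\sqrt vI,\Omega^{1/2})$ and $TT^\top=Q$.
Write $\widetilde P(z)=P(Tz)=\sum_\alpha c_\alpha z^\alpha$, and define $a_{ij}$ by
$\sum_ja_{ij}x^j/j!=e^{x\zeta_i}/\E e^{x\zeta_i}$. Comparing generating functions
shows that
\[
\sA P=\sum_\alpha c_\alpha\prod_ia_{i\alpha_i},\qquad
\|P\|_Q^2=\sum_\alpha\alpha!\,c_\alpha^2 .
\]
For $1\le j\le m$, the variables $a_{ij}$ are centered functions of $\zeta_i$ with
bounded moments. Group the nonconstant terms by the largest $i$ with $\alpha_i>0$.
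This gives martingale differences $X_i=\sum_{j\ge1}a_{ij}X_{ij}$, where $X_{ij}$ is
a sum of the same form and of lower degree in $\zeta_1,\ldots,\zeta_{i-1}$.
Burkholder's inequality gives $\|\sum_iX_i\|_q^2\le C\sum_i\|X_i\|_q^2$ for $q\ge2$.
By induction on the degree, for arbitrary coefficients,
\begin{equation}\label{eq_burk}
\Big\|\sum_{|\alpha|\le m}c_\alpha\prod_ia_{i\alpha_i}\Big\|_q^2
\le C\sum_\alpha c_\alpha^2 .
\end{equation}

(3). Call $\alpha$ repeated if $\alpha_s\ge2$ for some $s\le n$. For $s\le n$ we have
$\partial\widetilde P/\partial z_s=\sqrt v\,\widetilde{D_sP}$. Hence
\[
\sum_{\alpha\ {\rm repeated}}\alpha!\,c_\alpha^2\le v^2\sum_s\|D_s^2P\|_Q^2,\qquad
v\sum_s\|D_sP\|_Q^2\le m\|P\|_Q^2 .
\]
The operator $D_s$ is adjoint to multiplication by $u_s$. The norm
$(\sum\alpha!c_\alpha^2)^{1/2}$ is invariant under rotations of $z$, and a rotation
turns $u_s$ into $Q_{ss}^{1/2}z_1$. So $D_s$ has norm at most
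$(mQ_{ss})^{1/2}\le C\ell^{-1/2}$. By \eqref{eq_burk}, the repeated terms
contribute at most $C\ell^{-1/2}\|P\|_Q$ to $\sA P$ in $L^2$. The other products
$\prod_ia_{i\alpha_i}$ are multilinear in $\xi$ and Hermite in the Gaussian
coordinates. They are orthogonal, with second moments
$\alpha!(\kappa_2/v)^{\alpha_1+\cdots+\alpha_n}=\alpha!\{1+\OO(r)\}$. This proves the
first claim.

By \eqref{eq_MA},
$\E(\sA P\,\sA e^{y^\top u})=(\sM\sA P)(Qy)=\langle(1+\sL)P,e^{y^\top u}\rangle_Q$.
Thus $\E(\sA P\,\sA P')-\langle P,P'\rangle_Q=\langle\pi_m\sL P,P'\rangle_Q$, and
the second claim follows from the first.
\end{proof}

For a polynomial $P$, define the generalized score
\[
\sco(P)=\frac{P(-\partial)p}{p}(W).
\]
It does not depend on $v$. For a signed measure $H$, let $p_s^H$ be the function
obtained from $p$ when the law of $\xi_s$ is replaced by $H$. Define the formal
series $\Pi_H(x)=\int e^{xz}\dd H(z)\big/\int e^{xz}\dd F(z)$. The following theorem
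is proved in Appendix \ref{app_score}.

\begin{theorem}\label{thm_score}
Fix $m$ and suppose that $|v-\kappa_2|\le2r$.
\begin{enumerate}
\item[(1).] If $P$ has degree at most $m$, then
$\|\sco(P)-\sA\sR P\|_2\le Cr^{m/4}|P|_1$.
\item[(2).] If $H$ has bounded absolute moments of each order, then
$p_s^H(W)/p(W)-\sco(\pi_m\Pi_H(u_s))$ is $\OO(r^{m/4})$ in $L^1$. If $\dd H/\dd F$ is
bounded in $L^3(F)$, the same holds in $L^2$.
\end{enumerate}
\end{theorem}

\subsection{Technical proof of Proposition \ref{prop_main}}

\noindent\emph{Part (1).} The first claim is Lemma \ref{lem_matrix}(2), and it gives
$\sigma_k\asymp N^{-1/2}\ell^{k/2-1}$. The second follows from Lemma
\ref{lem_poly}(2), since $\|\sigma_kP_k/k!\|_Q=1$.

We prove the third by induction on $k$. Put $e_j=\widehat\kappa_j-\kappa_j$, so that
$e_j=\OO_*(\sigma_j)$ for $j<k$. By \eqref{eq_kappahat} and \eqref{eq_shift},
$e_k\Sigma_k-\sA P_k$ is a fixed linear combination of terms
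\[
e_{j_1}\cdots e_{j_h}\,\sA(\sD_{j_1}\cdots\sD_{j_h}P_k),\qquad
h\ge1,\quad 2\le j_1,\ldots,j_h<k .
\]
The polynomial in parentheses is $\sum_tc_tu_t^i$, where $i=k-j_1-\cdots-j_h\ge0$
and $\max_t|c_t|\le C\ell^{h-k+i}$. If $i\ge1$, its squared $Q$-norm is at most
$Cn\ell^{1-i}\max_tc_t^2$, so the term is $\OO_*(N^{-h/2}\Sigma_k^{1/2})$. If $i=0$,
then $h\ge2$ and the term is
$\OO_*(nN^{-h/2}\ell^{-k/2})=\OO_*(N^{(1-h)/2}\Sigma_k^{1/2})$. In both cases it is
$\OO_*(N^{-1/2}\Sigma_k^{1/2})$. Now divide by $\sigma_k\Sigma_k$.

\medskip
\noindent\emph{Part (2).} Lemma \ref{lem_poly}(3) gives $\E Z_k^2\to1$ and
$\|(\sR-1)P_k\|_Q\le Cr\|P_k\|_Q$. Apply Theorem \ref{thm_score}(1) with a
sufficiently large degree. Since $|P_k|_1=n$, we obtain
\begin{equation}\label{eq_scZ}
\|\sigma_k\sco(P_k)/k!-Z_k\|_2\to0 .
\end{equation}
The score does not depend on $v$, and replacing $v$ by $\kappa_2$ changes $\sigma_k$
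by a factor $1+\oo(1)$. This proves the claim about $v$.

By Lemma \ref{lem_poly}(2) and $\|M\|\le C$, polynomials $P^{(s)}$ of bounded degree
satisfy
\begin{equation}\label{eq_vector}
M(\sA P^{(s)})_{s=1}^n=\OO_*\big(\sqrt n\max_s|P^{(s)}|_*\big).
\end{equation}
In particular $U_k=\OO_*(1)$. Lemmas \ref{lem_poly}(3) and \ref{lem_matrix} give
\[
\E U_j^\top U_k=\mathbf{1}(j=k)\frac k{\Sigma_k}\sum_{s,t}\Gamma_{st}Q_{st}^{k-1}
+\OO(r)\ \to\ g_k\mathbf{1}(j=k).
\]
For the variance, put $X_s=\sqrt\ell\,V_s$. By Lemma \ref{lem_matrix},
$\operatorname{Cov}(X_s,X_t)=\ell Q_{st}+\OO(r)=\OO(1)$, and joint cumulants of
order $i\ge3$ are $\OO(\ell^{1-i/2})=\OO(r)$. We can write
$U_j^\top U_k=n^{-1}\sum_{s,t}\Gamma_{st}\phi_{st}$, where $\phi_{st}$ is a
polynomial in $(X_s,X_t)$ with bounded degree and coefficients. In the
moment--cumulant formula for $\operatorname{Cov}(\phi_{st},\phi_{s't'})$, every term
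contains a cumulant that links the two pairs. Hence
\[
|\operatorname{Cov}(\phi_{st},\phi_{s't'})|\le
Cr+C\ell\,(|Q_{ss'}|+|Q_{st'}|+|Q_{ts'}|+|Q_{tt'}|).
\]
The row sum bounds now give $\operatorname{Var}(U_j^\top U_k)\le C(r+\ell/n)\to0$.

\medskip
\noindent\emph{Part (3).} We have $\dot p=\sum_sp_s^H$. Apply Theorem
\ref{thm_score}(2) with a degree $m'\ge k$ such that $\sigma_knr^{m'/4}\to0$. The
polynomial $\sum_s\pi_{m'}\Pi_H(u_s)$ equals $P_k/k!$ plus a combination of the
$P_i$, $k<i\le m'$, with bounded coefficients. The claim follows from
\eqref{eq_scZ}, because $\sigma_k/\sigma_i\to0$ for $i>k$.

\medskip
\noindent\emph{Part (4).} Let $\sco(u)$ be the vector with entries $\sco(u_s)$, and
put $X=\E(\xi\mid W)-v\sco(u)$. Gaussian integration by parts gives
$\E(\eta\mid W)=\Omega\sco(u)$. Hence $W=Q^{-1}\sco(u)+X$, that is,
$\sco(u)=V-QX$. Since $I-vQ=\Omega Q$, we obtain the exact formula
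\[
\mu_F^*=A\{v\sco(u)+X\}=vAV+MX .
\]
For $\dd H=z\,\dd F(z)$ we have $\E(\xi_s\mid W)=p_s^H(W)/p(W)$ and
$\Pi_H(x)=vx+\Lambda_\kappa'(x)$. The two parts of Theorem \ref{thm_score} give
$\|X_s-\sA\sR\pi_m\Lambda'_\kappa(u_s)\|_2\le Cr^{m/4}$. This proves the first claim.

Under the hypotheses of the second claim, Lemma \ref{lem_poly}(1) gives
\[
\big|\sR\pi_m\Lambda_\kappa'(u_s)-\kappa_ku_s^{k-1}/(k-1)!\big|_*
\le Cr\ell^{(1-k)/2}.
\]
Now use \eqref{eq_vector} and $\sigma_k^{-1}\asymp\sqrt n\,\ell^{(1-k)/2}$.

\medskip
\noindent\emph{Part (5).} For $2\le j\le2m$ put
\[
a_j=\tilde\kappa_j\ell^{1-j/2},\qquad a_j'=(\theta_j-\kappa_j)\ell^{1-j/2}.
\]
Then $a_j=\OO(r)$. Also $a_j'=\OO_*(N^{-1/2})$, where for $j>K$ we use
$n\ell^{1-j}\to0$. By \eqref{eq_shift}, $\Psi(\theta)=vAV+M(\sA P^{(s)})_{s=1}^n$ with
\[
P^{(s)}=\exp\Big\{-\sum_ja_j'\ell^{j/2-1}\sD_j/j!\Big\}\,\sR_\theta
\sum_{j=2}^{m+1}(a_j+a_j')\frac{\ell^{j/2-1}u_s^{j-1}}{(j-1)!}.
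\]
By Lemma \ref{lem_poly}(1), each of the two operators is the identity plus a
polynomial in $(a,a')$ without constant term, whose coefficients are bounded in
$|\cdot|_*$. Moreover $|\ell^{j/2-1}u_s^{j-1}|_*=\ell^{-1/2}$. By \eqref{eq_vector},
$\Psi(\theta)-vAV$ is therefore a polynomial of bounded degree in $(a,a')$ whose
coefficients are random vectors of size $\OO_*(\sqrt N)$. These coefficients do not
depend on $\theta$, so a random $\theta$ may be substituted.

The monomials without $a'$ sum to $\Psi(\kappa)-vAV$. Those of degree one in $a'$
and without $a$ sum to $\sum_{j=2}^{m+1}\sigma_j^{-1}(\theta_j-\kappa_j)U_j$. In this
sum the terms with $j>K$ tend to zero, because $\sigma_j\to\infty$. Every other
monomial contains a factor $a_ia_j'$ or $a_i'a_j'$, and contributes
$\OO_*(r+N^{-1/2})$ by H\"older's inequality. Expanding only the exponential gives
$U_i(\theta)-U_i=\OO_*(N^{-1/2})$ in the same way. \qed

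\section{Proof of Theorem \ref{thm_score}}\label{app_score}

\subsection{Smoothness of the density and a cumulant expansion}

For $J\subset\{1,\ldots,n\}$, let $p_J$ be the density of
$\eta+\sum_{t\notin J}\xi_t\mathbf{e}_t$. By \eqref{eq_omegainv}, the errors alone
give bounded derivatives in $L^1$. The next lemma shows that each derivative in
fact gains a power of $n$, even when $F$ is a lattice law.

The idea is as follows. The Gaussian factor of the characteristic function forces
the frequencies $u_n,u_{n-1},\ldots$ to start near zero and to vary slowly. To
become large they must spend many steps at small nonzero values. There the
characteristic function of any nondegenerate law has modulus less than one.

\begin{lemma}\label{lem_smooth}
For $|J|$ and $|\alpha|$ bounded by a fixed number,
$\int|\partial^\alpha p_J|\le Cr^{2|\alpha|}$.
\end{lemma}

\begin{proof}
In this proof $u\in\R^n$ is a Fourier variable, and $u_{n+1}=0$. We have
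$\calS_{-1}^\top=\calS_{d-1}^\top S^\top$. Summing the absolute coefficients of the
symbol gives $\|\calS_{d-1}\|\le Cn^{\max(d-1,0)}$. Hence
\begin{equation}\label{eq_dirichlet}
u^\top\Omega u\ge2\lambda\sum_{s=1}^n(u_s-u_{s+1})^2,\qquad
\lambda=cn^{\min(2d-1,1)} .
\end{equation}
Put $\delta=\lambda^{-1/8}$, so that $\delta\le r^2$.

If $\phi$ is the Fourier transform of a finite complex measure, let
$\|\phi\|_{\rm F}$ be the total variation of that measure. This norm is
submultiplicative, does not increase under a linear substitution, and equals one
for a characteristic function. For functions of one variable, the Cauchy--Schwarz
inequality and Plancherel's theorem give
\begin{equation}\label{eq_carlson}
\|\phi\|_{\rm F}^2\le C\int(|\phi|^2+|\phi'|^2).
\end{equation}
Call a quantity negligible if it is $\OO(n^{-a})$ for every $a$. Let $\widehat F$ be
the characteristic function of $F$, and put
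\[
\varphi(u)=e^{-u^\top\Omega u/4}\prod_{t\notin J}\widehat F(u_t).
\]
Fix smooth functions $\chi$ and $\psi$ as follows. The function $\chi$ equals one on
$[-1,1]$ and vanishes outside $[-2,2]$. The function $\psi$ equals one for
$\frac12\le|x|\le\frac52$ and vanishes unless $\frac14\le|x|\le3$.

\emph{Step 1: $\|\psi(u_s/\delta)\varphi\|_{\rm F}$ is negligible.} Take
$\lfloor\sqrt\lambda\rfloor$ consecutive indices in $\{1,\ldots,n\}$ that include
$s$. Remove $J\cup\{s\}$ and call the remaining set $I$. By \eqref{eq_dirichlet},
$\sum_{t\in I}(u_t-u_s)^2\le u^\top\Omega u/2$. So $\varphi$ is a characteristic
function multiplied by
\[
\prod_{t\in I}\widehat F(u_t)e^{-(u_t-u_s)^2/2}
=\E\prod_{t\in I}e^{\mathrm{i}(u_t-u_s)\omega_t}\widehat F_{\omega_t}(u_s).
\]
Here $\omega_t$ is $\xi_t$ plus an independent standard normal variable, and
$F_{\omega_t}$ is the conditional law of $\xi_t$ given $\omega_t$. It follows that
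\[
\|\psi(u_s/\delta)\varphi\|_{\rm F}\le\E\|\phi\|_{\rm F},\qquad
\phi(x)=\psi(x)\prod_{t\in I}\widehat F_{\omega_t}(\delta x).
\]
Let $\xi',\xi''$ be conditionally independent draws from $F_{\omega_t}$. The density
of $\omega_t$ is at most $(2\pi)^{-1/2}$. So the joint density of $(\xi',\xi'')$
relative to $F\otimes F$ is at least $2^{-1/2}e^{-(x'-x'')^2/4}$. The bounds on the
second and fourth moments of $F$ then give $\E(\xi'-\xi'')^2\ge c$ and
$\E(\xi'-\xi'')^4\le C$. Thus, on the support of $\psi$,
\[
\E|\widehat F_{\omega_t}(\delta x)|^2=\E\cos\{\delta x(\xi'-\xi'')\}\le1-c\delta^2 .
\]
Also $\E|\widehat F_{\omega_t}'|^2\le\kappa_2$. By independence and
\eqref{eq_carlson}, $\E\|\phi\|_{\rm F}^2\le C|I|^2(1-c\delta^2)^{|I|-1}$. This is
negligible, since $|I|\delta^2\asymp\lambda^{1/4}$.

\emph{Step 2: $\|\{1-\chi(u_t/\delta)\}\varphi\|_{\rm F}$ is negligible.} Since
$u_{n+1}=0$,
\[
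1-\chi(u_t/\delta)=\sum_{s=t}^n\vartheta_s,\qquad
\vartheta_s=\chi(u_{s+1}/\delta)-\chi(u_s/\delta).
\]
Put $\chi_s=\chi(4(u_s-u_{s+1})/\delta)$. If $\vartheta_s\chi_s\ne0$, then
$|u_s-u_{s+1}|\le\delta/2$, and hence $\frac12\le|u_s|/\delta\le\frac52$. So
\[
\vartheta_s\varphi=\vartheta_s\chi_s\,\psi(u_s/\delta)\varphi
+\vartheta_s(1-\chi_s)\varphi .
\]
The norms of $\vartheta_s$ and $\chi_s$ are bounded, so the first term is negligible
by Step 1. By \eqref{eq_dirichlet}, $\varphi$ is a characteristic function
multiplied by $e^{-\lambda(u_s-u_{s+1})^2/2}$. The second term therefore has norm at
most $C\|\{1-\chi(4x/\delta)\}e^{-\lambda x^2/2}\|_{\rm F}$. This is negligible by
\eqref{eq_carlson}, because $\lambda\delta^2=\lambda^{3/4}$. Now sum over $s$.

\emph{Step 3.} Write $u^\alpha=u_{t_1}\cdots u_{t_j}$ and
$\bar\chi=\prod_i\chi(u_{t_i}/\delta)$. Then
\[
\int|\partial^\alpha p_J|=\|u^\alpha e^{-u^\top\Omega u/4}\varphi\|_{\rm F}
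\le\|u^\alpha\bar\chi\|_{\rm F}
+\|u^\alpha e^{-u^\top\Omega u/4}\|_{\rm F}\,\|(1-\bar\chi)\varphi\|_{\rm F}.
\]
The first term is at most $\|x\chi(x/\delta)\|_{\rm F}^j=C\delta^j$. In the second
term, the first factor is bounded by \eqref{eq_omegainv}. The last factor is
negligible by Step 2, after telescoping the product $\bar\chi$.
\end{proof}

\begin{lemma}\label{lem_cumulant}
Let $|J|$ and $|\alpha|$ be bounded by a fixed number. For $s\in J$, let $H_s$ be
signed measures with bounded absolute moments of each order. Let $p^H$ be obtained
from $p$ by replacing the law of $\xi_s$ with $H_s$ for each $s\in J$, and put
$\Pi(u)=\prod_{s\in J}\Pi_{H_s}(u_s)$. Then, for each fixed $m'$,
\[
\int\big|\partial^\alpha\{p^H-(\pi_{m'}\Pi)(-\partial)p\}\big|\le Cr^{2m'} .
\]
\end{lemma}

\begin{proof}
The function in braces is the convolution of $p_J$ with the distribution
\[
\Xi=\bigotimes_{s\in J}H_s-(\pi_{m'}\Pi)(-\partial)F^{\otimes J}
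\]
on $\R^J$. By the definition of $\Pi$, the formal Laplace transform of $\Xi$ has no
terms of degree at most $m'$. So $\Xi$ annihilates polynomials of such degrees.

Let $|\phi|\le1$ be measurable, and put
$\bar\phi(x)=\int\phi(x+w)\,\partial^\alpha p_J(w)\,\dd w$ for $x\in\R^J$. By Lemma
\ref{lem_smooth}, the derivatives of $\bar\phi$ of order $m'+1$ are bounded by
$Cr^{2m'}$. Subtract from $\bar\phi$ its Taylor polynomial of degree $m'$ at zero.
The remainder and its derivatives up to order $m'$ are bounded by
$Cr^{2m'}(1+\|x\|)^{m'+1}$. The moment bounds now give
$|\Xi(\bar\phi)|\le Cr^{2m'}$. Take the supremum over $\phi$.
\end{proof}

\subsection{Completion of the proof}

Let $p_\eta$ be the density of $\eta$. Then $\sco(u^\alpha)$ is the conditional
expectation of $\{(-\partial)^\alpha p_\eta/p_\eta\}(\eta)$ given $W$. The latter is a
Hermite polynomial in at most $|\alpha|$ coordinates of $\Omega^{-1}\eta$, whose
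variances are bounded by \eqref{eq_omegainv}. Together with Lemma \ref{lem_smooth},
this shows that for polynomials of bounded degree
\begin{equation}\label{eq_crude}
\|\sco(P)\|_3\le C|P|_1,\qquad \|\sco(P)\|_1\le C|P|_{r^2}.
\end{equation}
We shall also use the interpolation inequality
\begin{equation}\label{eq_interp}
\|X\|_2\le\|X\|_1^{1/4}\|X\|_3^{3/4}.
\end{equation}

The $L^1$ bound in part (2) follows from Lemma \ref{lem_cumulant} with $J=\{s\}$,
which gives $\OO(r^{2m})$. If $\dd H/\dd F$ is bounded in $L^3(F)$, then
$p_s^H(W)/p(W)=\E\{(\dd H/\dd F)(\xi_s)\mid W\}$ is bounded in $L^3$. The $L^2$ bound
follows from \eqref{eq_crude} and \eqref{eq_interp}.

We turn to part (1). We first show that, for $|\alpha|\le m$ and each fixed
$m'\ge m$,
\begin{equation}\label{eq_monomial}
\|W^\alpha-\sco(\pi_{m'}\sM W^\alpha)\|_1\le Cn^{C_0}r^{2m'},
\end{equation}
where $C_0$ depends only on $m$ and $d$. Put
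$h_\beta(u)=\E(\eta^\beta e^{u^\top\eta})/\E e^{u^\top\eta}$. This is a polynomial of
degree $|\beta|$, and $w^\beta p_\eta=h_\beta(-\partial)p_\eta$. Since
$\|\Omega\|\le Cn^{2d-1}$, we have $|h_\beta|_1\le Cn^{C_0}$ for $|\beta|\le m$.
Expanding $(\xi+\eta)^\alpha$ gives
\[
w^\alpha p=\sum_{\beta\le\alpha}\binom\alpha\beta
h_{\alpha-\beta}(-\partial)\,p^{H^\beta},\qquad
\sM W^\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta h_{\alpha-\beta}\,\Pi^{(\beta)} .
\]
Here $\dd H_s^\beta=z^{\beta_s}\dd F(z)$ for $s$ in the support of $\beta$, and
$\Pi^{(\beta)}$ is the corresponding series in Lemma \ref{lem_cumulant}. By that
lemma, $w^\alpha p$ is within $Cn^{C_0}r^{2m'}$ in $L^1$ of $P'(-\partial)p$, where
$P'=\sum_\beta\binom\alpha\beta h_{\alpha-\beta}\,\pi_{m'}\Pi^{(\beta)}$. The polynomial
$P'$ agrees with $\sM W^\alpha$ up to degree $m'$. By \eqref{eq_crude}, its terms of
higher degree contribute at most $Cn^{C_0}r^{2m'}$. This proves
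\eqref{eq_monomial}.

Now let $X=\sA\sR P$. This is a polynomial in $W$ of degree at most $m$. It is
formed from $P$ by a bounded number of sums over time indices, with bounded
entries of $Q$ and bounded cumulants as factors. So its absolute coefficients sum
to at most $Cn^{C_1}|P|_1$, where $C_1$ depends only on $m$. Choose $m'\ge m$ such
that $n^{C_0+C_1}r^{2m'}\le r^m$. By \eqref{eq_monomial},
\[
\|X-\sco(\pi_{m'}\sM X)\|_1\le Cr^m|P|_1 .
\]
By \eqref{eq_MA} and the definition of $\sR$,
\[
\pi_{m'}\sM X=P-(-\pi_m\sL)^mP+(\pi_{m'}-\pi_m)\sL\sR P .
\]
Apply Lemma \ref{lem_poly}(1) with $x=r$, for the degrees $m$ and $m'$. Since
$\tilde\kappa_jr^{j-2}=\OO(r)$, we get $|(\pi_m\sL)^mP|_r\le Cr^m|P|_1$. The last term
has $|\cdot|_r$-norm at most $C|P|_1$ and contains only degrees greater than $m$. So
its $|\cdot|_{r^2}$-norm is at most $Cr^m|P|_1$. By \eqref{eq_crude},
\[
\|X-\sco(P)\|_1\le Cr^m|P|_1 .
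\]
Finally, Lemma \ref{lem_poly} gives $\|X\|_3\le C|\sR P|_*\le C|P|_1$. Combining this
with \eqref{eq_crude} and \eqref{eq_interp} proves part (1). \qed

\end{document}
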